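# The cost of unrolling: minimax rates for rolled Gaussian processes on Hadamard symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unroll two nearby curves from a curved surface onto the plane. Their traces can be far apart, because the frames carried along them differ by the curvature they enclose. The mean $m$ and covariance $K$ of a rolled Gaussian process are defined through unrolling. Under regularity conditions that include $C^2$ paths, Preston, Bharath, López-Custodio and Kume estimate both at the Euclidean rate $n^{-1/2}$. We determine how far this rate extends on every non-flat Hadamard symmetric space, including hyperbolic space and positive-definite matrices with the affine-invariant metric.

We find the exact sup-norm minimax rates over Hölder balls, with exponent $\alpha\in(0,1)$ for $m$ and $\nu\in(0,1)$ for the centred paths. The covariance is a general matrix-valued kernel with $K(t,t)$ non-degenerate. From fully observed curves, the rate for $K$ is $n^{-1/2}$ if and only if $\alpha+\nu>1$, and the rate for $m$ is $n^{-1/2}$ if and only if in addition $\alpha>1/2$. Otherwise one loses a logarithm, a power of $n$, or uniform consistency itself, although the Fréchet mean curve remains estimable at rate $n^{-1/2}$. We also find the minimax rates for curves observed at equally spaced times.

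## 1 Introduction

Curves on a manifold $M$ are usually analysed after being flattened into a vector space. The rolled Gaussian process of Preston et al. (2025) builds the flattening into the model. The mean $m$ of a Gaussian process in $\mathbb R^d$ is rolled onto $M$, and the fluctuations about $m$ are carried along the resulting curve by parallel transport. Both $m$ and the covariance $K$ then live in a single vector space.

Preston et al. estimate these parameters by unrolling the sample Fréchet mean curve. For a fixed process satisfying their assumptions A1–A5, which include $C^2$ paths, their Theorem 5.2 gives the rate $n^{-1/2}$. In $\mathbb R^d$ this rate holds uniformly, with no condition on $m$ and any positive Hölder exponent for the fluctuations. It is natural to ask whether the manifold result can be improved to the same extent.

We show that it cannot, whatever the estimator. A first-order heuristic indicates where the limits lie. An error $\delta(t)$ in the mean curve turns the transported frame through an angle proportional to $\int\delta\wedge dm$. Unrolling then integrates this angle against $dm$ once more. If $m$ and the fluctuations have Hölder exponents $\alpha$ and $\nu$, the condition of Young (1936) for the first integral is $\alpha+\nu>1$, and for the second it is $2\alpha>1$. We prove that these are exactly the statistical thresholds, and find the rates on both sides of them.

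### 1.1 Related work and contributions

Unrolling entered statistics as a smoothing device (Jupp and Kent, 1987; Kim et al., 2021). Root-$n$ rates for the Fréchet mean of fully observed curves are given by Dai and Müller (2018) and Lin and Yao (2019). For real-valued curves, Cai and Yuan (2011) found the minimax effect of discrete sampling on the mean.

The closest minimax results are those of Chang and Hu (2026), for noisy discrete observations of manifold-valued curves. They obtain Euclidean rates for the Fréchet mean, and show that curvature together with a rough mean can change the rate for the covariance. Their covariance uses transport along geodesics to a fixed point, so each of its values involves the mean curve at only two times. The rolled parameters depend on the whole past of the mean curve, and the loss found here persists for complete, noiseless curves. Das and Snášel (2026) study a holonomy error floor for transport-based averages in vector bundles, which arises from the choice of transport path. Here the path is fixed by the model but has to be estimated.

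Our contributions, all for non-flat Hadamard symmetric spaces, are as follows.

- We construct pairs of rolled Gaussian processes whose statistical distance is bounded independently of how their parameters oscillate (Proposition 3.1).
- We find the minimax rates for $m$ and $K$ from fully observed curves for all $0<\alpha,\nu<1$, including the logarithms on the critical lines (Theorem 4.1).
- We find the minimax rates from $r$ equally spaced times (Theorem 5.1). For $\alpha>1/2$ they are attained by unrolling the sample Fréchet mean on a suitably thinned grid. For $\alpha\le1/2$ no sequence of such grids allows uniform consistency.

The lower bounds in the two theorems use non-separable covariances. Proposition 5.2 gives a weaker bound, for discrete data, that holds for every known covariance.

Several tools are classical. Young's inequality, and the lacunary sums that show it to be sharp, go back to Young (1936), and its use for differential equations to Lyons (1994). Small, rapidly traversed circles are the standard example of discontinuity of area (Friz and Hairer, 2020). We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2) and match it with stability estimates, in the spirit of Donoho and Liu (1991). Supporting lemmas are in Appendix A and proofs of the main results in Appendix B.

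## 2 Preliminaries

Throughout, $M$ is a non-flat, simply connected symmetric space of non-positive curvature, with dimension $d$ and distance $\rho$. For the following facts see Helgason (1978, Chapters IV–VI) and Kobayashi and Nomizu (1969, Chapter XI).

Fix $b\in M$ and an orthonormal frame $U:\mathbb R^d\to T_bM$. Let $G$ be the identity component of the isometry group, realised as a closed matrix group. Its Lie algebra splits as $\mathfrak k\oplus\mathfrak p$, where $\mathfrak k$ is the Lie algebra of the stabiliser of $b$. We identify $\mathfrak p$ with $T_bM$, and through $U$ with $\mathbb R^d$.

The map $\operatorname{Exp}(y)=\exp_b(Uy)=\exp(y)\cdot b$ is a diffeomorphism from $\mathbb R^d$ to $M$, and its inverse $\operatorname{Log}$ is 1-Lipschitz. Each element of $G$ factors uniquely and smoothly as $\exp(\delta)k$, with $\delta\in\mathfrak p$ and $k\cdot b=b$. For such $k$, the map $\operatorname{Ad}(k)$ is orthogonal on $\mathfrak p$, and $k\cdot\operatorname{Exp}(y)=\operatorname{Exp}\{\operatorname{Ad}(k)y\}$.

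The *lift* of a piecewise $C^1$ curve $m:[0,1]\to\mathbb R^d$ is the curve $g$ in $G$ that solves
$$dg=g\,dm,\qquad g(0)=\exp\{m(0)\}.\tag{2.1}$$
The *rolling* of $m$ is $\gamma=g\cdot b$. The isometry $g(t)$ carries $U$ to its parallel transport along the geodesic from $b$ to $\gamma(0)$ and then along $\gamma$. Every piecewise $C^1$ curve in $M$ is the rolling of exactly one $m$, called its *unrolling*.

Let $z\sim\mathcal{GP}(m,K)$ and $w=z-m$. In this notation the rolled Gaussian process $x\sim\mathcal{RGP}(m,K)$ of Preston et al. is
$$x(t)=g(t)\cdot\operatorname{Exp}\{w(t)\}.\tag{2.2}$$
Its Fréchet mean curve is $\gamma$, by their Theorem 4.1(i).

We allow any covariance $K(s,t)=\mathbb E\,w(s)w(t)^\top$, so that $K(t,s)=K(s,t)^\top$. Preston et al. write $K(s,t)\in\operatorname{Sym}_{>0}(d)$. We impose this only for $s=t$, as is usual for a vector-valued process.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\infty$ for its supremum over the time arguments. Put
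$$[f]_\beta=\sup_{s\ne t}\frac{\|f(t)-f(s)\|}{|t-s|^\beta},\qquad \|f\|_\beta=\|f\|_\infty+[f]_\beta .$$
Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $M$ and on the constants that define the parameter class in §4.

## 3 Rolled Gaussian processes generated by rigid motions

Since $M$ is not flat, it has a restricted root, and hence a copy of $\mathfrak{sl}(2,\mathbb R)$ compatible with the splitting $\mathfrak k\oplus\mathfrak p$ (Knapp, 2002, Proposition 6.52). After rescaling the metric, which changes only the constants in our results, there are therefore orthonormal $X,Y\in\mathfrak p$ and $J\in\mathfrak k$ with
$$[J,X]=Y,\qquad [J,Y]=-X,\qquad [X,Y]=-J.\tag{3.1}$$
Identify the span of $X$ and $Y$ with $\mathbb C$, taking $X=1$ and $Y=i$. The orthogonal matrix $R_\varphi=\operatorname{Ad}\{\exp(\varphi J)\}|_{\mathfrak p}$ acts on this plane as multiplication by $e^{i\varphi}$.

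Given smooth real functions $u,v,\varphi$ on $[0,1]$ that vanish at $0$, let $a$ be the curve in $G$ that starts at the identity and satisfies
$$a^{-1}da=X\,du+Y\,dv+J\,d\varphi .\tag{3.2}$$
Define
$$m(t)=\int_0^te^{i\varphi}(du+i\,dv),\qquad K_\varphi(s,t)=\sigma^2R_{\varphi(s)-\varphi(t)}.\tag{3.3}$$
For $\varepsilon>0$, define also
$$\tilde v=v\cosh\varepsilon+\varphi\sinh\varepsilon,\quad \tilde\varphi=v\sinh\varepsilon+\varphi\cosh\varepsilon,\quad \tilde m(t)=\varepsilon+\int_0^te^{i\tilde\varphi}(du+i\,d\tilde v).\tag{3.4}$$

**Proposition 3.1** (Nearly indistinguishable processes). *Let $\xi\sim N_d(0,I)$.*

*(a) The curve $a(t)\cdot\operatorname{Exp}(\sigma\xi)$ has law $\mathcal{RGP}(m,K_\varphi)$, and the lift of $m$ is $a\exp(-\varphi J)$.*

*(b) There is $c_0>0$, depending only on $M$ and $\sigma$, with the following property. If $\varepsilon=c_0n^{-1/2}$, the laws of $n$ independent complete curves from $\mathcal{RGP}(m,K_\varphi)$ and from $\mathcal{RGP}(\tilde m,K_{\tilde\varphi})$ are within total variation distance $1/2$.*

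The two processes apply the same rigid motion to two Gaussian clouds whose centres are $\varepsilon$ apart. Their Fréchet mean curves stay at distance $\varepsilon$, but their parallel frames separate by the angle $\tilde\varphi-\varphi\approx\varepsilon v$. Since $v=\operatorname{Im}\int e^{-i\varphi}dm$, this angle can be large even when $m$ and $\varphi$ are both small.

## 4 Estimation for fully observed curves

Let $x_1,\dots,x_n$ be independent copies of (2.2). Fix $0<\alpha,\nu<1$, $L>0$ and $0<\sigma\le\bar\sigma$. Let $\Theta(\alpha,\nu)$ be the set of pairs $(m,K)$ that satisfy the following.

**B1.** The mean $m$ is $C^1$, and $\|m\|_\alpha\le L$.

**B2.** $\mathbb E[w]_\nu\le L$, and $\sigma^2I\preceq K(t,t)\preceq\bar\sigma^2I$ for all $t$.

Differentiability in B1 ensures that rolling is defined. No bound is placed on the derivative.

We call $\mu_n$ the *minimax rate* for $m$ if two conditions hold. First, some estimator has $\|\hat m-m\|_\infty=O_P(\mu_n)$ uniformly over $\Theta(\alpha,\nu)$. Second, for some $c>0$ and all large $n$,
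$$\inf_{\hat m}\ \sup_{\Theta(\alpha,\nu)}\mathbb P\big(\|\hat m-m\|_\infty\ge c\mu_n\big)\ge\tfrac14 .$$
The minimax rate $\kappa_n$ for $K$ is defined in the same way. A rate of $1$ means that no estimator is uniformly consistent.

Any piecewise $C^1$ candidate $\hat m$, with lift $\hat g$, determines residuals and a covariance estimate:
$$\hat w_i(t)=\operatorname{Log}\{\hat g(t)^{-1}\cdot x_i(t)\},\qquad \hat K(s,t)=\frac1n\sum_{i=1}^n\hat w_i(s)\hat w_i(t)^\top .\tag{4.1}$$
Preston et al. take $\hat m$ to be the unrolling of the sample Fréchet mean curve $\hat\gamma_{\rm Fre}$, which makes the residuals sum to zero. We modify this choice in two ways.

**Estimator I**, for $\alpha>1/2$. Put $\lambda=\lambda_n:=n^{-1/\{2\alpha-\min(2\nu,1)\}}$, and take a partition of $[0,1]$ with gaps in $[\lambda,4\lambda]$. Join the values of $\hat\gamma_{\rm Fre}$ at its nodes by constant-speed geodesics, and let $\hat m$ be the unrolling of this curve.

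**Estimator II**, for $\alpha\le1/2$ and $\alpha+\nu>1$. Fix a sequence that is dense, in the $C^1$ norm, in the set of functions satisfying B1. Call a member *admissible* if
$$\frac1n\sum_i\|\hat w_i\|_\nu^2<L_1:=1+\sup_{\Theta(\alpha,\nu)}\mathbb E\|w\|_\nu^2 .$$
Let $\hat m$ be the first admissible member for which $\|n^{-1}\sum_i\hat w_i\|_\nu$ is within $n^{-1/2}$ of its infimum over admissible members. If none is admissible, put $\hat m=0$.

**Theorem 4.1** (Minimax rates for complete curves). *Let $M$ be a non-flat Hadamard symmetric space and $0<\alpha,\nu<1$. The minimax rates over $\Theta(\alpha,\nu)$ are as follows.*

| Regime | Mean, $\mu_n$ | Covariance, $\kappa_n$ |
|---|---|---|
| $\alpha>\frac12,\ \alpha+\nu>1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\alpha>\frac12,\ \alpha+\nu=1$ | $n^{-1/2}\log n$ | $n^{-1/2}\log n$ |
| $\alpha>\frac12,\ \alpha+\nu<1$ | $n^{-\frac{2\alpha-1}{2(\alpha-\nu)}}$ | $n^{-\frac{2\alpha-1}{2(\alpha-\nu)}}$ |
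| $\alpha=\frac12,\ \alpha+\nu>1$ | $n^{-1/2}\log n$ | $n^{-1/2}$ |
| $\alpha<\frac12,\ \alpha+\nu>1$ | $n^{-\frac{\alpha+\nu-1}{2(\nu-\alpha)}}$ | $n^{-1/2}$ |
| $\alpha\le\frac12,\ \alpha+\nu\le1$ | $1$ | $1$ |

*With $\hat K$ from (4.1), Estimator I attains the first three rows and Estimator II the next two.*

For example, the mean has rate $n^{-1/4}$ both at $(\alpha,\nu)=(0.6,0.2)$ and at $(0.4,0.8)$. The covariance has rate $n^{-1/4}$ at the first point and $n^{-1/2}$ at the second.

*Remark 4.1.* The loss is due to unrolling. In every row, $\sup_t\rho\{\hat\gamma_{\rm Fre}(t),\gamma(t)\}=O_P(n^{-1/2})$ uniformly, by Lemmas A.6 and A.7(a). For $M=\mathbb R^d$, Lemma A.6 gives the rate $n^{-1/2}$ for both $m$ and $K$ in every row.

*Remark 4.2.* The processes used in the lower bounds have $C^\infty$ paths and $K(t,t)=\sigma^2I$, and $\|m\|_\infty$ can be made smaller than any given constant. The space $M$ has bounded curvature and no cut points, and the Hessian of $\rho^2(\cdot,x)$ is at least $2I$. With the convention on $K$ in §2, each of these processes therefore satisfies A1–A5 of Preston et al. The last row shows that no estimator is uniformly consistent under A1–A5.

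*Remark 4.3.* If $\alpha,\nu>1/2$ and the paths are $C^1$, the unmodified estimators of Preston et al. attain $n^{-1/2}$ uniformly. This follows from Lemmas A.6 and A.7, and from Lemma A.4 with exponent $\min(\alpha,\nu)$. Convergence of the derivative of $\hat\gamma_{\rm Fre}$ is not needed.

## 5 Estimation for discretely observed curves

Suppose now that each curve is recorded, without noise, only at the times $t_j=(j-1)/(r-1)$, $j=1,\dots,r$. The number $r=r_n\ge2$ may depend on $n$ in any way.

We use Estimator I with $\lambda=\max\{\lambda_n,1/(r-1)\}$, choosing the nodes among the $t_j$. We compute (4.1) at the observation times and extend $\hat K$ by rounding each argument to a nearest $t_j$.

**Theorem 5.1** (Minimax rates on a grid). *Let $M$, $\Theta(\alpha,\nu)$ and $\mu_n$ be as in Theorem 4.1.*

*(a) If $\alpha>1/2$, the minimax rates are $\mu_n+r^{1-2\alpha}$ for $m$ and $\mu_n+r^{1-2\alpha}+r^{-\nu}$ for $K$. Estimator I attains both.*

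*(b) If $\alpha\le1/2$, both minimax rates equal $1$.*

In the first row of Theorem 4.1, the rate $n^{-1/2}$ for $m$ thus requires $r\gtrsim n^{1/(4\alpha-2)}$, whereas $r\gtrsim n^{1/(2\alpha)}$ suffices in $\mathbb R^d$. In the fourth and fifth rows, complete curves give $K$ at the parametric rate, yet no sequence of grids gives uniform consistency.

Part of the obstruction survives in every covariance model, separable or not.

**Proposition 5.2** (Known covariance). *Let $K$ be any known covariance. For all $n\ge1$ and $r\ge2$, every estimator based on the discrete observations satisfies*
$$\sup_{m\text{ satisfying B1}}\mathbb P\big\{\|\hat m-m\|_\infty\ge c\min(1,r^{1-3\alpha})\big\}\ge\tfrac12 ,$$
*where $c>0$ depends only on $M$, $\alpha$ and $L$.*

For $\alpha<1/2$ this bound is of larger order than the Euclidean interpolation error $r^{-\alpha}$.

## 6 Discussion

A curve and its unrolling determine each other, but they are not equally easy to estimate. For the classes studied here, the unrolled mean shares the rate $n^{-1/2}$ of the Fréchet mean curve exactly when both of Young's conditions hold.

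Several questions remain open. Our estimators use $\alpha$ and $\nu$, and Estimator II is not designed for computation. We have not determined the rates when $K$ is required to be separable, or symmetric and positive definite off the diagonal. The proofs also use the isometries of $M$ and the absence of cut points, so they do not cover general Hadamard manifolds or compact symmetric spaces.

## Appendix A Supporting lemmas

### A.1 Analytic lemmas

Let $\omega_f$ be the modulus of continuity of $f$. For $0<\beta<1$ put
$$\|f\|_{\beta*}=\|f\|_\infty+\int_0^1\omega_f(\tau)\,\tau^{\beta-2}\,d\tau .$$
Then $\|f\|_{\beta*}\lesssim\|f\|_{\beta'}$ whenever $\beta+\beta'>1$. If $\Psi$ is Lipschitz and $\Psi(0)=0$, then $\|\Psi(f)\|_{\beta*}\le\operatorname{Lip}(\Psi)\|f\|_{\beta*}$.

**Lemma A.1** (Young estimates). *Let $h$ be piecewise $C^1$.*

*(a) For continuous $f$, we have $\|\int_0^\cdot f\,dh\|_\beta\lesssim\|f\|_{\beta*}[h]_\beta$.*

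*(b) Let $\beta>1/2$ and $[h]_\beta\le C_0$. If the matrix-valued function $f$ solves $df=f\,dh$ or $df=(dh)f$, then $[f]_\beta\lesssim\|f(0)\|[h]_\beta$, with a constant that depends on $C_0$.*

*Proof.* Take an interval $[s,t]$ of length $l$ and put $\tau_j=2^{-j}l$. The left Riemann sums with meshes $\tau_{j-1}$ and $\tau_j$ differ by at most $2^{j-1}\omega_f(\tau_j)[h]_\beta\tau_j^\beta$. Summing over $j\ge1$ gives
$$\Big\|\int_s^t\{f-f(s)\}\,dh\Big\|\le2l\,[h]_\beta\int_0^l\omega_f(\tau)\tau^{\beta-2}d\tau ,$$
where the modulus may be taken over $[s,t]$. This proves (a).

In (b), the same inequality shows that the seminorm of $f$ on $[s,s+l]$, which is finite, satisfies
$$[f]_{\beta,[s,s+l]}\le[h]_\beta\{\|f(s)\|+Cl^\beta[f]_{\beta,[s,s+l]}\}.$$
Choose $l$ with $CC_0l^\beta\le1/2$, absorb the last term, and iterate over $\lceil1/l\rceil$ intervals. ∎

For an integer $\ell\ge1$, define
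$$S_\beta(t)=\sum_{j=1}^\ell2^{-j\beta}\sin(2\pi2^jt),\quad C_\beta(t)=\sum_{j=1}^\ell2^{-j\beta}\{1-\cos(2\pi2^jt)\},\quad T_\beta=\sum_{j=1}^\ell2^{j(1-\alpha-\beta)}.$$

**Lemma A.2** (Lacunary sums). *For $0<\beta,\beta'<1$, uniformly in $\ell$,*
$$\|S_\beta\|_{\beta'}+\|C_\beta\|_{\beta'}\lesssim2^{\ell\max(\beta'-\beta,0)},\qquad \|S_\beta\|_{\alpha*}\lesssim T_\beta,\qquad\int_0^1S_\beta\,dC_\alpha=\pi T_\beta .$$
*The first bound also holds with norms taken over $\mathbb R$.*

*Proof.* The $j$th term of either trigonometric sum has modulus at most a constant times $2^{-j\beta}\min(1,2^j\tau)$. Splitting the sum at $2^j=1/\tau$ gives a modulus $\lesssim\min\{\tau^\beta,2^{\ell(1-\beta)}\tau\}$, and the first bound follows. Integrating term by term against $\tau^{\alpha-2}$ gives the second. The identity follows from orthogonality. ∎

### A.2 Geometric lemmas

Let $m$ and $\hat m$ be piecewise $C^1$, with lifts $g,\hat g$ and rollings $\gamma,\hat\gamma$. Write
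$$g^{-1}\hat g=\exp(\delta)k,\qquad Q=\operatorname{Ad}(k)|_{\mathfrak p}.$$
Thus $\delta=\operatorname{Log}(g^{-1}\cdot\hat\gamma)$ is the error in position, with $\|\delta\|=\rho(\gamma,\hat\gamma)$, and the orthogonal matrix $Q$ is the error in the frame. Both are piecewise $C^1$. In this subsection constants may also depend on $C_0$.

**Lemma A.3** (Comparison of two rollings). *There are smooth functions $A_j,B_j$ of $\delta$, $j=1,2$, with values in linear maps, such that $A_j(0)=I$, $B_j(0)=0$ and*
$$dQ=\{B_1(\delta)\,dm+B_2(\delta)\,d\delta\}\,Q,\qquad d\hat m=Q^\top\{A_1(\delta)\,dm+A_2(\delta)\,d\delta\}.\tag{A.1}$$
*If $\|m(0)\|,\|\delta(0)\|\le C_0$, then $\|\hat m(0)-m(0)\|+\|Q(0)-I\|\lesssim\|\delta(0)\|$.*

*Proof.* Put $\Omega=\operatorname{Ad}\{\exp(-\delta)\}dm+\exp(-\delta)\,d\exp(\delta)$. It is linear in $(dm,d\delta)$ and smooth in $\delta$, and at $\delta=0$ it equals $dm+d\delta\in\mathfrak p$. Differentiating $\hat g=g\exp(\delta)k$ gives
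$$d\hat m=\operatorname{Ad}(k^{-1})\Omega+k^{-1}dk .$$
The $\mathfrak k$-component of this equation is $(dk)k^{-1}=-\Omega_{\mathfrak k}$, and the $\mathfrak p$-component is $d\hat m=Q^\top\Omega_{\mathfrak p}$. These give (A.1).

Since $\operatorname{Log}$ is 1-Lipschitz, $\|\hat m(0)-m(0)\|\le\|\delta(0)\|$. Finally, $Q(0)$ is a smooth function of $(m(0),\hat m(0))$ that equals $I$ on the diagonal. ∎

**Lemma A.4** (Stability of unrolling). *If $\alpha>1/2$ and $\|m\|_\alpha,\|\delta\|_\alpha\le C_0$, then*
$$\|Q-I\|_\alpha+\|\hat m-m\|_\infty\lesssim\|\delta\|_{\alpha*}.$$

*Proof.* Let $h=\int\{B_1(\delta)dm+B_2(\delta)d\delta\}$. Lemma A.1(a) gives $[h]_\alpha\lesssim\|\delta\|_{\alpha*}\lesssim1$. Since $dQ=(dh)Q$, Lemmas A.1(b) and A.3 give the bound on $Q-I$. As $2\alpha>1$, it follows that $f_j=Q^\top A_j(\delta)-I$ satisfies $\|f_j\|_{\alpha*}\lesssim\|\delta\|_{\alpha*}$. Now apply Lemma A.1(a) to
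$$d(\hat m-m)=d\delta+f_1\,dm+f_2\,d\delta .\qquad∎$$

Let $F(\delta,y)=\operatorname{Log}\{\exp(-\delta)\cdot\operatorname{Exp}(y)\}$. The residuals in (4.1) satisfy
$$\hat w_i=Q^\top F(\delta,w_i).\tag{A.2}$$

**Lemma A.5** (Change of centre). *We have $F(\delta,y)=y-\bar H(\delta,y)\delta$, where $\bar H$ is symmetric and $\bar H\succeq I$. On the set $\{\|\delta\|\le C_0,\ \|y\|\le y_0\}$, the supremum norms and Lipschitz constants of $F$ and $\bar H$ are $\lesssim e^{c_My_0}$, where $c_M$ depends only on $M$.*

*Proof.* Let $D_y=(\operatorname{ad}y)^2|_{\mathfrak p}$, a positive semidefinite matrix that is quadratic in $y$. In a parallel frame, Jacobi fields along $s\mapsto\operatorname{Exp}(sy)$ solve $V''=D_yV$. Hence the differential of $\operatorname{Exp}$ at $y$, and the Hessian at $b$ of $\frac12\rho^2\{\cdot,\operatorname{Exp}(y)\}$, are respectively
$$\frac{\sinh\sqrt{D_y}}{\sqrt{D_y}}\qquad\text{and}\qquad H(y)=\sqrt{D_y}\coth\sqrt{D_y}\succeq I .$$
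Killing fields restrict to Jacobi fields, so their norms at $\operatorname{Exp}(y)$ grow at most like $e^{C\|y\|}$, with $C$ depending only on $M$.

The vector $F(s\delta,y)$ is the inverse exponential of $\operatorname{Exp}(y)$ at the point $\operatorname{Exp}(s\delta)$, written in the parallel frame. Therefore $\partial_sF(s\delta,y)=-H\{F(s\delta,y)\}\delta$. This proves the identity, with $\bar H=\int_0^1H\{F(s\delta,y)\}ds$.

We have $\|F\|\le\|y\|+\|\delta\|$. As $\operatorname{Log}$ is 1-Lipschitz, the derivative of $F$ in $y$ is bounded by that of $\operatorname{Exp}$, and its derivative in $\delta$ by the growth of Killing fields. The function $\sqrt x\coth\sqrt x$ is Lipschitz on $[0,\infty)$, hence Lipschitz in Frobenius norm on positive semidefinite matrices. So $H$ and its local Lipschitz constant grow polynomially, and the bounds on $\bar H$ follow. ∎

### A.3 Probabilistic lemmas

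Put $\bar w=n^{-1}\sum_iw_i$ and $K_n(s,t)=n^{-1}\sum_iw_i(s)w_i(t)^\top$.

**Lemma A.6.** *Uniformly over $\Theta(\alpha,\nu)$,*
$$\mathbb E\|\bar w\|_\nu+\mathbb E\|K_n-K\|_\infty\lesssim n^{-1/2}.$$
*Moreover $L_1<\infty$, and for a suitable constant $L_2$ the event*
$$E_n=\Big\{\tfrac1n\textstyle\sum_i\|w_i\|_\nu^2<L_1,\quad \tfrac1n\sum_ie^{(2c_M+2)\|w_i\|_\nu}\le L_2,\quad K_n(t,t)\succeq\tfrac12\sigma^2I\text{ for all }t\Big\}$$
*has probability tending to one uniformly.*

*Proof.* By B2, $\mathbb E\|w\|_\nu\lesssim1$. The norm is a supremum of countably many centred Gaussian variables, whose variances are therefore uniformly bounded. The Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1) then bounds $\mathbb Ee^{c\|w\|_\nu}$ uniformly, for each $c$.

The process $\bar w$ has the law of $n^{-1/2}w$, which gives its bound. For $Z_n=n^{1/2}(K_n-K)$ and any $p\ge2$, Rosenthal's inequality gives $\mathbb E\|Z_n(0,0)\|^p\lesssim1$ and
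$$\mathbb E\|Z_n(s,t)-Z_n(s',t')\|^p\lesssim(|s-s'|+|t-t'|)^{p\nu}.$$
Kolmogorov's criterion with $p\nu>2$ bounds $\mathbb E\|Z_n\|_\infty$. The claim about $E_n$ follows from the Chebyshev and Markov inequalities. ∎

**Lemma A.7.** *There is $\varepsilon_0>0$ such that the following hold on $E_n$.*

*(a) If $\|\bar w\|_\nu\le\varepsilon\le\varepsilon_0$, then $\delta_{\rm Fre}=\operatorname{Log}(g^{-1}\cdot\hat\gamma_{\rm Fre})$ satisfies $\|\delta_{\rm Fre}\|_\nu\lesssim\varepsilon$.*

*(b) If $\hat m$ is admissible and $\|\bar w\|_\nu+\|n^{-1}\sum_i\hat w_i\|_\nu\le\varepsilon\le\varepsilon_0$, then $\|\delta\|_\nu\lesssim\varepsilon$ and $[Q]_\nu\lesssim1$.*

*(c) For any $\hat m$ with $\|\delta\|_\infty\le C_0$, we have $\|\hat K-K_n\|_\infty\lesssim\|Q-I\|_\infty+\|\delta\|_\infty$, with a constant that depends on $C_0$.*

*Proof.* We begin with (b). Averaging (A.2) gives
$$\mathcal H\delta=\bar w-Q\,\frac1n\sum_i\hat w_i,\qquad\mathcal H=\frac1n\sum_i\bar H(\delta,w_i)\succeq I.\tag{A.3}$$
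Hence $\|\delta\|_\infty\le\varepsilon$. Fix $s,t$, and write $\tau=|t-s|$ and $\Delta f=f(t)-f(s)$. By Lemma A.5 and the definition of $E_n$, we have $\|\Delta\mathcal H\|\lesssim\tau^\nu+\|\Delta\delta\|$. Since $\mathcal H(t)\Delta\delta=\Delta(\mathcal H\delta)-(\Delta\mathcal H)\delta(s)$, equation (A.3) gives
$$\|\Delta\delta\|\lesssim\varepsilon\,(\tau^\nu+\|\Delta\delta\|+\|\Delta Q\|).\tag{A.4}$$

With $F_i=F(\delta,w_i)$, equation (A.2) also gives
$$(\Delta Q)^\top F_i(t)=\Delta\hat w_i-Q(s)^\top\Delta F_i .$$
For small $\varepsilon_0$, Lemma A.5 shows that $n^{-1}\sum_iF_i(t)F_i(t)^\top\succeq\sigma^2I/4$. Take the root mean square over $i$ in the last display. Admissibility and Lemma A.5 yield
$$\|\Delta Q\|\lesssim\tau^\nu+\|\Delta\delta\|.$$
Substituting this into (A.4) and absorbing $\|\Delta\delta\|$ proves (b).

For (a), the sample Fréchet mean satisfies $\sum_iF(\delta_{\rm Fre},w_i)=0$. So (A.3) and (A.4) hold for $\delta_{\rm Fre}$ without the terms in $Q$, and the same absorption applies.

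Part (c) follows from $\|\hat w_i-w_i\|\le\|Q-I\|\|w_i\|+\|\bar H(\delta,w_i)\|\|\delta\|$ and the Cauchy–Schwarz inequality. ∎

## Appendix B Proofs of main results

### B.1 Proof of Proposition 3.1

For $g=a\exp(-\varphi J)$, equation (3.2) gives
$$g^{-1}dg=\operatorname{Ad}\{\exp(\varphi J)\}(a^{-1}da)-J\,d\varphi=e^{i\varphi}(du+i\,dv)=dm .$$
So $g$ is the lift of $m$, and $a\cdot\operatorname{Exp}(\sigma\xi)=g\cdot\operatorname{Exp}(\sigma R_\varphi\xi)$. The process $\sigma R_{\varphi(t)}\xi$ is centred Gaussian with covariance $K_\varphi$. This proves (a).

Let $\tilde a=a\exp(\varepsilon X)$. By (3.1), the map $\operatorname{Ad}\{\exp(-\varepsilon X)\}$ fixes $X$ and sends
$$Y\mapsto Y\cosh\varepsilon+J\sinh\varepsilon,\qquad J\mapsto Y\sinh\varepsilon+J\cosh\varepsilon .$$
Hence $\tilde a^{-1}d\tilde a=X\,du+Y\,d\tilde v+J\,d\tilde\varphi$, and $\tilde a(0)=\exp\{\tilde m(0)\}$. As in (a), the curve $\tilde a\cdot\operatorname{Exp}(\sigma\xi)$ has law $\mathcal{RGP}(\tilde m,K_{\tilde\varphi})$.

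The two processes are therefore the images of $\operatorname{Exp}(\sigma\xi)$ and $\exp(\varepsilon X)\cdot\operatorname{Exp}(\sigma\xi)$ under the same map $p\mapsto a(\cdot)\cdot p$. It suffices to compare these two random points. The first has volume density $f$, where
$$f\{\operatorname{Exp}(y)\}\propto e^{-\|y\|^2/(2\sigma^2)}\Big/\det\frac{\sinh\sqrt{D_y}}{\sqrt{D_y}} .$$
The function $\log(\sinh\sqrt x/\sqrt x)$ has bounded derivative on $[0,\infty)$, and $\operatorname{Log}$ is 1-Lipschitz. So $\|\nabla\log f\|\lesssim\|y\|$ at $\operatorname{Exp}(y)$. The Killing field $X^*$ generated by $X$ grows at most exponentially, and hence
$$\mathcal I:=\|X^*\sqrt f\|_{L^2}^2=\tfrac14\int_M(X^*\log f)^2f<\infty .$$

The flow of $X^*$ preserves volume. Integrating along it shows that the square roots of the two densities are within $\varepsilon\mathcal I^{1/2}$ in $L^2$. This distance dominates total variation, and its square is subadditive over products. The total variation distance for $n$ observations is thus at most $\varepsilon(n\mathcal I)^{1/2}$. Take $c_0=\frac12\mathcal I^{-1/2}$. ∎

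### B.2 Proof of the upper bounds in Theorems 4.1 and 5.1

Where the rate is $1$, the zero estimators suffice. Otherwise fix $D\ge1$ and work on the event
$$E_n\cap\{\|\bar w\|_\nu+\|K_n-K\|_\infty\le Dn^{-1/2}\}.$$
By Lemma A.6, its probability is at least $1-C/D-o(1)$ uniformly. It suffices to prove the bounds on this event for large $n$, with constants that may depend on $D$.

**Estimator I.** Let $\alpha>1/2$ and $\lambda_n\le\lambda\le1$. Both $g$ and $g^{-1}$ solve linear equations driven by $m$. By Lemma A.1(b), $g$ stays in a fixed compact subset of $G$, and $[g]_\alpha\lesssim1$.

We have $\hat\gamma_{\rm Fre}=g\cdot\operatorname{Exp}(\delta_{\rm Fre})$. For $\tau=|t-s|$, Lemma A.7(a) and the choice of $\lambda_n$ give
$$\rho\{\hat\gamma_{\rm Fre}(s),\hat\gamma_{\rm Fre}(t)\}\lesssim\tau^\alpha+n^{-1/2}\tau^\nu\lesssim\max(\tau,\lambda)^\alpha .$$
The geodesic interpolant $\hat\gamma$ therefore has speed $\lesssim\lambda^{\alpha-1}$, has a bounded $\alpha$-Hölder constant, and lies within $C\lambda^\alpha$ of $\hat\gamma_{\rm Fre}$.

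The map $(g,p)\mapsto\operatorname{Log}(g^{-1}\cdot p)$ is Lipschitz on compact sets. So $\|\delta\|_\alpha\lesssim1$ and $\|\delta-\delta_{\rm Fre}\|_\infty\lesssim\lambda^\alpha$. It follows that
$$\|\delta\|_\infty\lesssim\lambda^\alpha+n^{-1/2},\qquad\omega_\delta(\tau)\lesssim\min\{\tau^\alpha,\ \lambda^\alpha+n^{-1/2}\tau^\nu\}.$$
Splitting the integral in $\|\delta\|_{\alpha*}$ at $\lambda$ gives
$$\|\delta\|_{\alpha*}\lesssim\lambda^{2\alpha-1}+n^{-1/2}\Big(1+\int_{\lambda_n}^1\tau^{\alpha+\nu-2}d\tau\Big)\lesssim\lambda^{2\alpha-1}+\mu_n .$$
By Lemmas A.4 and A.7(c), the errors of $\hat m$ and $\hat K$ obey the same bound.

In each of the first three rows $\lambda_n^{2\alpha-1}\lesssim\mu_n$, which gives those rows. On a grid, $\lambda^{2\alpha-1}\lesssim\mu_n+r^{1-2\alpha}$. Rounding the arguments of $\hat K$ adds $O(r^{-\nu})$, because $K$ is uniformly $\nu$-Hölder in each argument. This gives the upper bounds in Theorem 5.1(a).

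**Estimator II.** Let $\alpha\le1/2$ and $\alpha+\nu>1$, so that $\nu>1/2$. If candidates converge to $m$ in $C^1$, their lifts converge to $g$ in $C^1$. Their residuals then converge to the $w_i$ in $\|\cdot\|_\nu$, since (4.1) is a smooth function of the lift and of the $\nu$-Hölder curves $x_i$. On $E_n$ such candidates are eventually admissible. Hence the selected $\hat m$ satisfies
$$\Big\|\frac1n\sum_i\hat w_i\Big\|_\nu\le\|\bar w\|_\nu+n^{-1/2}.$$
With $\varepsilon=3Dn^{-1/2}$, Lemma A.7(b) gives $\|\delta\|_\nu\lesssim\varepsilon$ and $[Q]_\nu\lesssim1$.

In the first equation of (A.1), the coefficients of $dm$ and $d\delta$, including the factor $Q$, therefore have $\|\cdot\|_\nu$-norm $\lesssim\varepsilon$. Apply Lemma A.1(a) with $\beta=\alpha$ to the first integral and with $\beta=\nu$ to the second. This gives $\|Q-I\|_\alpha\lesssim\varepsilon$, and Lemma A.7(c) gives the rate $n^{-1/2}$ for $\hat K$.

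In the second equation of (A.1), the integral against $d\delta$ is $\lesssim\varepsilon$, since $2\nu>1$. The function $f_1=Q^\top A_1(\delta)-I$ satisfies both $\|f_1\|_\alpha\lesssim\varepsilon$ and $[f_1]_\nu\lesssim1$. Therefore
$$\|\hat m-m\|_\infty\lesssim\varepsilon+\|f_1\|_{\alpha*}\lesssim\varepsilon+\int_0^1\min(\varepsilon\tau^\alpha,\tau^\nu)\,\tau^{\alpha-2}d\tau .$$
Split the integral at $\tau=\varepsilon^{1/(\nu-\alpha)}$. It is of order $\varepsilon^{(\alpha+\nu-1)/(\nu-\alpha)}$ if $\alpha<1/2$, and of order $\varepsilon\log(1/\varepsilon)$ if $\alpha=1/2$. ∎

### B.3 Proof of the lower bounds in Theorem 4.1

We use the pairs of Proposition 3.1 with $\varepsilon=c_0n^{-1/2}$. By Le Cam's inequality, under one member of the pair any estimator errs by at least half their separation with probability at least $1/4$.

Let $\eta>0$ be a small constant. Since $\mathbb E[\sigma R_\varphi\xi]_\nu\lesssim[\varphi]_\nu$, both members lie in $\Theta(\alpha,\nu)$, for small $\eta$ and large $n$, provided that
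$$\|m\|_\alpha+\|\tilde m\|_\alpha+[\varphi]_\nu+[\tilde\varphi]_\nu\lesssim\eta+\varepsilon.\tag{B.1}$$
Here and below the implied constants do not depend on $\eta$.

Put $\vartheta=\tilde\varphi(1)-\varphi(1)$. Evaluating the covariances at $(1,0)$ gives
$$\|K_{\tilde\varphi}-K_\varphi\|_\infty\ge\sigma^2|e^{i\vartheta}-1|.\tag{B.2}$$

The same angle separates the means if we *append a segment*. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Compose $u,v,\varphi$ with $t\mapsto\chi(2t)$, and then add $\eta\chi(2t-1)$ to $u$. This preserves $\vartheta$ and (B.1). The increments of the two means over $[1/2,1]$ become $\eta e^{i\varphi(1)}$ and $\eta e^{i\tilde\varphi(1)}$, so
$$\|\tilde m-m\|_\infty\ge\tfrac12\eta\,|e^{i\vartheta}-1|.\tag{B.3}$$

**Case 1: the bound $n^{-1/2}$ in every regime.** Take $(u,v,\varphi)=(0,\eta t,0)$. Then (B.1) holds, $\tilde m(0)-m(0)=\varepsilon$, and $\vartheta=\eta\sinh\varepsilon$. Both parameters are separated by order $n^{-1/2}$.

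**Case 2: $\alpha>1/2$ and $\alpha+\nu\le1$.** Here $\nu<\alpha$. Let $\ell$ be the largest integer with $\varepsilon2^{\ell(\alpha-\nu)}\le1$. Then
$$\varepsilon T_\nu\asymp\begin{cases}\varepsilon\log(1/\varepsilon),&\alpha+\nu=1,\\ \varepsilon^{(2\alpha-1)/(\alpha-\nu)},&\alpha+\nu<1,\end{cases}$$
so $\varepsilon T_\nu\asymp\mu_n\to0$. Take
$$m=\eta C_\alpha,\qquad\varphi=\arcsin(\eta S_\nu),\qquad u+iv=\int_0^\cdot e^{-i\varphi}dm ,$$
which is consistent with (3.3). Then $v=-\eta^2\int_0^\cdot S_\nu\,dC_\alpha$. Lemmas A.1 and A.2 give
$$\|m\|_\alpha+[\varphi]_\nu\lesssim\eta,\qquad[\varphi]_\alpha\lesssim\eta/\varepsilon,\qquad[v]_\alpha\lesssim\eta^2T_\nu .$$
Put $\psi=\tilde\varphi-\varphi=v\sinh\varepsilon+(\cosh\varepsilon-1)\varphi$. It satisfies $\|\psi\|_\alpha\lesssim\eta$, and so $[\tilde\varphi]_\nu\lesssim\eta$.

To bound $\tilde m$, note from (3.4) that $\tilde v-v=\tanh(\varepsilon/2)(2\tilde\varphi-\psi)$. With $f=\tanh(\varepsilon/2)e^{i\tilde\varphi}$, this gives
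$$d\tilde m=e^{i\psi}dm+2\,df-if\,d\psi .$$
We have $\|f\|_\infty\le\varepsilon$ and $[f]_\alpha\le\varepsilon[\tilde\varphi]_\alpha\lesssim\eta$. Since $2\alpha>1$, Lemma A.1(a) gives $\|\tilde m\|_\alpha\lesssim\eta+\varepsilon$. So (B.1) holds.

Finally, $\varphi(1)=0$ and $\vartheta=-\pi\eta^2T_\nu\sinh\varepsilon$, so $|\vartheta|\asymp\eta^2\mu_n$. Append a segment and apply (B.2) and (B.3).

**Case 3: $\alpha\le1/2$ and $\alpha+\nu>1$.** Case 1 gives the bound for $K$. Here $\nu>\alpha$. Let $\ell$ be the largest integer with $\varepsilon2^{\ell(\nu-\alpha)}\le1$. Then
$$\varepsilon T_\alpha\asymp\begin{cases}\varepsilon\log(1/\varepsilon),&\alpha=1/2,\\ \varepsilon^{(\alpha+\nu-1)/(\nu-\alpha)},&\alpha<1/2,\end{cases}$$
so $\varepsilon T_\alpha\asymp\mu_n\to0$. Take
$$u=\eta C_\alpha,\qquad v=\frac{\arcsin(\eta S_\alpha\sinh\varepsilon)}{\sinh\varepsilon},\qquad\varphi=0 .$$
Then $m=u+iv$, $\tilde\varphi=v\sinh\varepsilon$ and
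$$\tilde m=\varepsilon+\int_0^\cdot e^{i\tilde\varphi}du+(e^{i\tilde\varphi}-1)\coth\varepsilon .$$
The function $v$ is a 2-Lipschitz function of $\eta S_\alpha$. Hence Lemma A.2 gives
$$\|m\|_\alpha\lesssim\eta,\qquad[\tilde\varphi]_\nu\lesssim\eta\varepsilon2^{\ell(\nu-\alpha)}\le\eta,\qquad\|\tilde\varphi\|_\alpha\lesssim\eta\varepsilon,\qquad\|e^{i\tilde\varphi}\|_{\alpha*}\lesssim1+\eta\varepsilon T_\alpha\lesssim1 .$$
By Lemma A.1(a), $\|\tilde m\|_\alpha\lesssim\eta+\varepsilon$, so (B.1) holds. Now $m(1)=0$ and $\tilde\varphi(1)=0$, while
$$\operatorname{Im}\tilde m(1)=\int_0^1\sin\tilde\varphi\,du=\pi\eta^2T_\alpha\sinh\varepsilon\asymp\eta^2\mu_n .$$

**Case 4: $\alpha\le1/2$ and $\alpha+\nu\le1$.** The class shrinks as $\nu$ increases, so we may assume $\nu=1-\alpha\ge1/2$. Put $\ell=\lceil1/\varepsilon\rceil$. For an integer $N$, take
$$m(t)=\eta N^{-\alpha}C_\alpha(Nt),\qquad\varphi(t)=\arcsin\{\eta N^{-\nu}S_\nu(Nt)\},\qquad u+iv=\int_0^\cdot e^{-i\varphi}dm .$$
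By Lemma A.2, $\|m\|_\alpha+\|\varphi\|_\nu\lesssim\eta$, uniformly in $\ell$ and $N$.

We hold $n$ fixed and let $N\to\infty$. The symbols $O$ and $o$ refer to this limit; they are uniform in $t$ but may depend on $n$. We have $\varphi=O(N^{-\nu})$, and both $\dot m$ and $\dot\varphi$ are $O(N^\nu)$.

The derivative $\dot v(t)=-\eta^2S_\nu(Nt)C_\alpha'(Nt)$ is $O(1)$, has period $1/N$, and has mean $-\pi\eta^2\ell$. Hence
$$\tilde\varphi(t)=\vartheta t+\varphi(t)\cosh\varepsilon+q(t),\qquad\vartheta=-\pi\eta^2\ell\sinh\varepsilon ,$$
where $q=O(1/N)$ and $\dot q=O(1)$. Thus $[q]_\nu\to0$, $|\vartheta|\asymp\eta^2$ and $[\tilde\varphi]_\nu\lesssim\eta+o(1)$.

Since $1/2\le\nu<1$, we have
$$e^{i\tilde\varphi}=e^{i\vartheta t}\{1+i\varphi\cosh\varepsilon+O(1/N)\},\qquad \dot u=\dot m+o(1),\qquad\dot v=-\varphi\dot m+o(1).$$
Substitute these into (3.4). The terms in $\varphi\dot m$ cancel, leaving
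$$\frac{d\tilde m}{dt}=e^{i\vartheta t}\dot P+o(1),\qquad P=m+i\varphi\sinh\varepsilon-\tfrac12\varphi^2\sinh\varepsilon\cosh\varepsilon .$$
Now $P\to0$ uniformly and $[P]_\alpha\lesssim\eta$. Integration by parts shows that $\tilde m-\varepsilon-e^{i\vartheta t}P\to0$ in the Lipschitz norm. So (B.1) holds once $N$ is large enough, depending on $n$. Append a segment. By (B.2) and (B.3), both parameters are separated by a constant that does not depend on $n$. ∎

### B.4 Proof of the lower bounds in Theorem 5.1

The lower bounds of Theorem 4.1 also apply to discrete data. For the terms in $r$, we give pairs whose laws at the observation times are identical. Put $N=2(r-1)$, so that every $t_j$ is a multiple of $1/N$.

For $A>0$ and a smooth function $\theta$ with $\theta(0)=0$, consider
$$a=\exp(-AX)\exp(\theta J)\exp(AX)\exp(-\theta J)=\exp(-AX)\exp(AR_\theta X).\tag{B.4}$$
This equals the identity whenever $\theta\in2\pi\mathbb Z$. By the formula for $\operatorname{Ad}\{\exp(-AX)\}$ in §B.1, it solves (3.2) with $du+i\,dv=ie^{i\theta}\sinh A\,d\theta$. The corresponding angle and mean are
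$$\varphi=(\cosh A-1)\theta,\qquad m=(e^{i\theta\cosh A}-1)\tanh A.\tag{B.5}$$

Take
$$\theta(t)=2\pi\sum_{j=0}^{N/2-1}\chi(Nt-j),\qquad A=\eta N^{-\max(\alpha,1/2)}.$$
Then $\|m\|_\alpha\lesssim AN^\alpha\le\eta$, and $\varphi$ has Lipschitz constant $\lesssim A^2N\le\eta^2$. The curve $a$ equals the identity at every $t_j$ and on $[1/2,1]$.

Compare this process with the one given by $u=v=\varphi=0$, after adding $\eta\chi(2t-1)$ to $u$ in both. Both lie in $\Theta(\alpha,\nu)$ for small $\eta$. Their motions agree at every $t_j$, so by Proposition 3.1(a) the observations have the same law. Their final angles differ by
$$\pi N(\cosh A-1)\asymp\eta^2\min(1,r^{1-2\alpha}).$$
As in (B.2) and (B.3), both parameters are separated by order $\min(1,r^{1-2\alpha})$. This proves (b) and gives the term $r^{1-2\alpha}$ in (a).

For the term $r^{-\nu}$, take $u=v=0$ and compare $\varphi=0$ with $\varphi(t)=\eta N^{-\nu}\sin(2\pi Nt)$. Both processes lie in the class, and both are the constant curve $\operatorname{Exp}(\sigma R_{\varphi(t_j)}\xi)=\operatorname{Exp}(\sigma\xi)$ on the grid. Their covariances at $(1/(4N),0)$ differ by order $r^{-\nu}$.

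The largest of these lower bounds is of the order of their sum, which completes the proof. ∎

### B.5 Proof of Proposition 5.2

Put $N=r-1$ and $A=\eta N^{-\max(\alpha,1/3)}$. Between each pair of consecutive observation times, concatenate four motions in (3.2), each run smoothly by means of $\chi$ over a quarter of the interval:

1. the circle (B.4), with $\theta$ going from $0$ to $2\pi$;
2. an increase of $u$ by $A$;
3. the circle (B.4), with $\theta$ going from $0$ to $-2\pi$;
4. a decrease of $u$ by $A$.

After these four motions, $a$ is again the identity and $\varphi$ is again zero. By Proposition 3.1(a), the lift of the resulting mean $m$ equals the identity at every $t_j$. By (2.2), $\mathcal{RGP}(m,K)$ and $\mathcal{RGP}(0,K)$ then have the same law on the grid, for every $K$.

Let $\varphi_0=2\pi(\cosh A-1)$. By (3.3) and (B.5), the contributions of the two circles to $m$ cancel. The two segments contribute $A(e^{i\varphi_0}-1)$, which has modulus of order $A^3$. Hence
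$$\|m(1)\|\asymp NA^3\asymp\eta^3\min(1,r^{1-3\alpha}).$$
Also $\omega_m(\tau)\lesssim\min(AN\tau,\ A+A^3N\tau)\lesssim\eta\tau^\alpha$, so $m$ satisfies B1 for small $\eta$. The two-point bound for identical laws completes the proof. ∎
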